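# An Internal Model Principle for Sliding-Mode Control: Minimal Controller Order and Optimal Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states a sliding-mode controller needs to reject a disturbance that acts on a first-order plant and is generated by a minimal linear time-invariant model with bounded input. We admit all finite-dimensional Filippov controllers, including time-varying ones, that drive the output to zero in finite time under ideal measurement. Let the model have relative degree $n$ and $p_+$ poles in the closed right half-plane. With $m<p_+$ states, arbitrarily small variable measurement delays make the worst-case output error infinite. With $m\ge p_+$ states, the best worst-case error under delays bounded by a small $T$ is $L_mT^{\min\{m,n\}+1}$, up to factors depending only on $m$. The constant $L_m$ is explicit in terms of an $L^1$ approximation problem for the impulse response of the model, and a reduced-order sliding-mode controller attains the bound. We prove matching bounds for measurement noise. For an integrator plant that does not act back on the disturbance model, the threshold $p_+$ also holds for continuous sampled-data laws at non-pathological sampling times.

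## 1 Introduction

Sliding-mode control (SMC) rejects entire classes of matched disturbances exactly. A relay has no state and rejects bounded disturbances (Utkin, 1992). The super-twisting algorithm has one state and rejects Lipschitz disturbances (Levant, 1993). Recently, Andritsch, Koch and Moreno (2026) considered disturbances generated by a linear model of order $p$ with bounded input. Their robust exact sliding-mode controller (RESMC) copies the model into $p$ controller states, so that its error dynamics become those of the robust exact differentiator (Levant, 2003). For a chain of $p$ integrators, its implicit discretization with sampling time $T$ has an accuracy proportional to $T^{p+1}$.

This paper asks whether a discontinuous controller needs those states, and what is lost if some are removed.

For linear regulators, the internal model principle answers such questions (Francis and Wonham, 1976). Natarajan and Weiss (2019) bound the order of $C^2$ regulators from below. They also point out that their bound fails without smoothness: a static relay rejects a small harmonic disturbance for which a $C^2$ regulator needs two states. Lower bounds on accuracy in SMC usually compare two signals that produce the same measurements (Levant, 1998; Seeber and Andritsch, 2025; Andritsch et al., 2026; Seeber and Haimovich, 2026). Such bounds hold regardless of the controller's memory, so they cannot show what a state is worth.

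We instead compare two disturbances that produce the same controller state. They are found with the Borsuk–Ulam theorem, which plays a similar role for nonlinear widths (DeVore, Howard and Micchelli, 1989). After the problem is stated (Section 2), the contributions are:

- a reduced-order RESMC for every order $m\ge p_+$, which allows coupling with the plant and arbitrary zeros of the disturbance model (Section 3);
- a proof that no finite-time exact Filippov controller with fewer than $p_+$ states is robust to delay or noise (Section 4);
- lower bounds showing that, for small delay or noise, the reduced-order RESMC is optimal among such controllers of its order, up to a factor depending only on $m$ (Section 4);
- counterparts for continuous sampled-data laws and an uncoupled integrator plant (Section 5).

Examples are given in Section 6, and Section 7 concludes the paper.

**Notation:** $\lfloor y\rceil^0$ is the set-valued sign function, $\partial=\mathrm d/\mathrm dt$, and $\mathbf e_1$ is the first unit vector. For a stable proper transfer function $W$, the zero-state response to $\Delta$ is $W[\Delta]$. Its peak-to-peak gain $\|W\|_1$ is $|W(\infty)|$ plus the $L^1$ norm of the impulse response of its strictly proper part.

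## 2 Problem Description

Consider the system

$$\dot\sigma=a\sigma+u+w,\qquad \dot{\boldsymbol\varphi}=\mathbf S\boldsymbol\varphi+\mathbf f\sigma+\mathbf d\Delta,\qquad w=\boldsymbol\gamma^\top\boldsymbol\varphi, \tag{1}$$

with $\boldsymbol\varphi\in\mathbb R^p$. The input $\Delta$ is *admissible* if it is measurable and $|\Delta|\le D$, where $D>0$. This is the system of Andritsch et al. (2026) for zero reference, with the input gain absorbed into $u$ and $\boldsymbol\gamma$.

We assume that $(\mathbf S,\mathbf d,\boldsymbol\gamma^\top)$ is controllable and observable, and write

$$h(t)=\boldsymbol\gamma^\top e^{\mathbf St}\mathbf d,\qquad G(s)=\boldsymbol\gamma^\top(s\mathbf I-\mathbf S)^{-1}\mathbf d,\qquad \mathbf A=\begin{bmatrix}a&\boldsymbol\gamma^\top\\ \mathbf f&\mathbf S\end{bmatrix}.$$

Then $(\mathbf A,\mathbf e_1^\top)$ is observable. Let $n$ be the relative degree of $G$, and $\mu=\boldsymbol\gamma^\top\mathbf S^{n-1}\mathbf d\neq0$. The RESMC requires $n=p$, whereas we allow any $n\le p$. Let $p_+$ count the eigenvalues of $\mathbf S$ with nonnegative real part, with multiplicity. Let $\chi_+$ be the monic polynomial with these roots, and $X_+$ the corresponding generalized eigenspace.

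A *controller of order $m$* is an inclusion

$$(u,\dot{\mathbf v})\in F(t,y,\mathbf v),\qquad \mathbf v\in\mathbb R^m, \tag{2}$$

where $F$ is upper semicontinuous with nonempty, compact, convex values (Filippov, 1988). The measurement $y$ is one of the following:

- *ideal:* $y=\sigma$;
- *delayed:* $y(t)=\sigma(t-t_d(t))$, with measurable $t_d(t)\in[0,\min\{T,t\}]$;
- *noisy:* $y-\sigma$ is measurable and $|y-\sigma|\le N$.

The delay model includes every sample-and-hold measurement with intervals of length at most $T$. Solutions under ideal measurement and admissible $\Delta$ are called ideal solutions.

**Definition 1.** A controller is *exact* if every maximal ideal solution, from any initial time and state, exists for all future times and satisfies $\sigma=0$ after a finite time.

No uniformity of the convergence time is required. We measure accuracy by

$$M(T)=\sup\ \limsup_{t\to\infty}|\sigma(t)|,\qquad E(N)=\sup\ \operatorname*{ess\,limsup}_{t\to\infty}|u(t)+w(t)|.$$

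The suprema run over admissible $\Delta$ and all solutions on $[0,\infty)$, with delayed measurement for $M$ and noisy measurement for $E$.

**Remark 1.** Exactness alone requires no states. Take $u\in-e^{\lambda t}\lfloor y\rceil^0$ with $\lambda>\|\mathbf A\|+1$. Since $\sigma u\le0$, the state of (1) is $O(e^{(\|\mathbf A\|+1)t})$, so the relay eventually dominates. Any internal model principle for (2) must therefore involve robustness.

### 2.1 The Effective Disturbance Bound

Define

$$\ell_m=\inf\Big\{\int_0^\infty|\chi(\partial)h(t)|\,\mathrm dt:\ \chi\text{ real and monic of degree }m\Big\}. \tag{3}$$

By minimality, the integral is finite exactly when $\chi_+$ divides $\chi$. Thus $\ell_m<\infty$ if and only if $m\ge p_+$. The infimum is then attained, being the distance to a finite-dimensional affine subspace of $L^1$. It vanishes exactly when $m\ge p$. For $m\ge p_+$ put

$$q=\min\{m,n\},\qquad L_m=\begin{cases}D\ell_m,&m<n,\\ D(|\mu|+\ell_m),&m=n,\\ D|\mu|,&m>n.\end{cases} \tag{4}$$

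## 3 Reduced-Order Robust Exact Sliding-Mode Controller

### 3.1 Normalized Error Dynamics

For $j\ge0$ let $\rho_j(\xi)=\xi\min\{|\xi|,1\}^j$, and let $\rho_{-1}(\xi)=\max\{1,|\xi|\}\lfloor\xi\rceil^0$. For $V>0$, $j\ge0$ and $K\ge1$,

$$\rho_j(V)=\min\{V,1\}\rho_{j-1}(V),\qquad K\rho_j(V)\le\rho_j(KV)\le K^{j+1}\rho_j(V). \tag{5}$$

For measurable signals $\xi,e_0,\dots,e_q$, consider

$$\dot x_0\in-\rho_{-1}(\xi)+e_0,\qquad \dot x_j=\lambda_j\big(x_{j-1}-\rho_{j-1}(\xi)\big)+e_j,\quad j=1,\dots,q, \tag{6}$$

and write $\nu=\rho_q(\xi)-x_q$.

Near the origin, (6) is the error system of the robust exact differentiator with noise $\nu$. Far from the origin it is linear. Similar combinations appear in Levant and Livne (2018) and Moreno (2022). The next lemma adapts the recursive Lyapunov function of Seeber (2023, 2025) to this system.

**Lemma 1.** *For each $q\ge0$ there are gains $\lambda_j>0$, constants $\eta\in(0,1]$, $C\ge1$, $c>0$, and a continuous positive definite function $V(x_0,\dots,x_q)$ with the following properties. It is locally Lipschitz away from the origin, and $|x_j|\le C\rho_j(V)$ for all $j$. Along (6), $\dot V\le-c$ at almost every time at which*

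$$V>0,\qquad|\nu|\le\eta\rho_q(V),\qquad|e_j|\le\eta\rho_{j-1}(V)\ \text{ for all }j. \tag{7}$$

**Proof.** For $q=0$ take $V=|x_0|$ and $\eta=1/4$. Then $\xi$ has the sign of $x_0$ and $|\rho_{-1}(\xi)|\ge\frac34\rho_{-1}(V)$. Hence $\dot V\le-1/2$.

Let $q\ge1$, and let $V',\eta',C',c'$ belong to $q-1$. The first $q$ equations of (6) form the system for $q-1$, with $\nu'=\rho_{q-1}(\xi)-x_{q-1}$. Put

$$g(x)=\rho_q(\rho_{q-1}^{-1}(x))=x\min\{|x|,1\}^{1/q}.$$

For $y\ge0$, the inverse $g^{-1}(y)=\max\{y^{q/(q+1)},y\}$ is increasing and subadditive. This gives the first of two elementary facts:

1. $|g^{-1}(y)-g^{-1}(\tilde y)|\le2g^{-1}(|y-\tilde y|)$, and $g^{-1}(\beta y)\le\sqrt\beta\,g^{-1}(y)$ for $\beta\in[0,1]$, $y\ge0$.
2. For $K\ge1$, the function $g$ has Lipschitz constant $2K\min\{V,1\}$ on $|x|\le K\rho_{q-1}(V)$.

Define $\beta=\eta'^2/8$, $\eta=\beta/2$, $r=x_q-g(x_{q-1})$, and

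$$V=\max\{V',\ \rho_q^{-1}(|r|/\beta)\}.$$

This function has the stated regularity, and Fact 2 gives $|x_q|\le(\beta+2C'^2)\rho_q(V)$.

Assume (7). Then $\rho_q(\xi)-g(x_{q-1})=r+\nu$ has modulus at most $2\beta\rho_q(V)$. By Fact 1,

$$|\nu'|\le2\sqrt{2\beta}\,\rho_{q-1}(V)=\eta'\rho_{q-1}(V).$$

Almost everywhere on the set where $V=V'$, the induction hypothesis therefore yields $\dot V\le-c'$.

Where $V\ne V'$, we have $|r|=\beta\rho_q(V)$. So $r+\nu$ has the sign of $r$ and modulus at least $\frac\beta2\rho_q(V)$. With $K=C'+1$, both $x_{q-1}$ and $\rho_{q-1}(\xi)$ are bounded by $K\rho_{q-1}(V)$. Fact 2 and (5) show that

$$\nu'\operatorname{sign}(r)\ge\frac{\beta}{4K}\rho_{q-1}(V).$$

By (5) we also have $|\xi|\le KV$. Hence $|\dot x_{q-1}|\le K'\rho_{q-2}(V)$, with $K'$ independent of $\lambda_q$. Using Fact 2 again,

$$\frac{\mathrm d|r|}{\mathrm dt}\le\Big(-\frac{\lambda_q\beta}{4K}+1+2KK'\Big)\rho_{q-1}(V)\le-\rho_{q-1}(V)$$

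for sufficiently large $\lambda_q$. The one-sided slopes of $\rho_q$ at $V$ are at most $(q+1)\rho_{q-1}(V)$. Thus $\dot V\le-1/(\beta(q+1))$. $\square$

### 3.2 Controller Design

Let $m\ge p_+$. We choose a monic polynomial $\chi$ of degree $m$ that is divisible by $\chi_+$, and a monic Hurwitz polynomial $Z$ of degree $m-q$. Then $W=\chi G/Z$ is proper and stable. They can be chosen such that

$$D\|W\|_1\le2^mL_m. \tag{8}$$

For $m\le n$, take $Z=1$ and a minimizer of (3), which gives $D\|W\|_1=L_m$.

For $m>n$, take any such $\chi$ and $Z=(s+\omega)^{m-n}$. Then $\chi G$ is a polynomial with leading term $\mu s^{m-n}$ plus a stable strictly proper part. Since $\|s^i/Z\|_1\le2^i\omega^{i-(m-n)}$ for $i\le m-n$, inequality (8) holds for large $\omega$.

With the constants of Lemma 1 and a time constant $\tau>0$, set

$$K_{-1}=\frac{4\cdot2^mL_m}{\eta},\qquad K_j=\frac{K_{-1}\tau^{j+1}}{\lambda_1\cdots\lambda_j},$$

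$$\psi_j(y)=K_{j-1}\max\Big\{\Big|\frac y{K_q}\Big|^{\frac j{q+1}},\Big|\frac y{K_q}\Big|\Big\}\lfloor y\rceil^0,\qquad j=0,\dots,q.$$

Only $\psi_0$ is set-valued, with $\psi_0(0)=[-K_{-1},K_{-1}]$. The controller is

$$u=v_1-\psi_q(y),\qquad \dot{\mathbf v}\in\mathbf A_\chi\mathbf v-\sum_{j=0}^q\mathbf b_j\psi_j(y). \tag{9}$$

Here $\mathbf A_\chi$ is the companion matrix with $\mathbf e_1^\top(s\mathbf I-\mathbf A_\chi)^{-1}=[s^{m-1},\dots,1]/\chi(s)$. The vector $\mathbf b_j$ contains the coefficients of $s^jZ$ for $j<q$, and those of $s^qZ-\chi$ for $j=q$. For $m=0$, the controller is $u\in-\psi_0(y)$.

The transfer function from $\psi_j$ to $u$ is $-s^jZ/\chi$. If $\chi=s^p$, $Z=1$ and $|y|\le K_q$, then (9) is the RESMC for an integrator chain.

**Theorem 1.** *Let $m\ge p_+$. For sufficiently small $\tau$, the controller (9) of order $m$ is exact. There are $T_0,N_0>0$ such that, for $0<T\le T_0$ and $0<N\le N_0$,*

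$$M(T)\le C_mL_mT^{q+1},\qquad E(N)\le C_mL_m^{\frac1{q+1}}N^{\frac q{q+1}},$$

*where $C_m$ depends only on $m$.*

**Proof.** *Error dynamics.* The closed loop has linear growth, so its solutions are global and have Laplace transforms. Write

$$\frac\chi Z\big(s-a-\boldsymbol\gamma^\top(s\mathbf I-\mathbf S)^{-1}\mathbf f\big)=s^{q+1}+\sum_{j=0}^q\alpha_js^j+H(s),$$

with $H$ strictly proper. Since $\chi_+$ divides $\chi$, the function $H$ is stable. Transforming (1) and (9) and multiplying by $\chi/Z$ gives

$$\Big(s^{q+1}+\sum_j\alpha_js^j+H\Big)\hat\sigma=-\sum_js^j\hat\psi_j+W\hat\Delta+R.$$

The term $R$ collects the initial conditions. It is a polynomial of degree at most $q$ plus a stable strictly proper function. Therefore $\sigma=\varepsilon_q$, where

$$\dot\varepsilon_0=-\psi_0-\alpha_0\sigma-H[\sigma]+W[\Delta]+\delta_0,\qquad \dot\varepsilon_j=\varepsilon_{j-1}-\psi_j-\alpha_j\sigma.$$

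The polynomial part of $R$ supplies the initial values, and the rest supplies a signal $\delta_0(t)\to0$.

Put $x_j=\varepsilon_j/K_j$ and $\xi=\rho_q^{-1}(y/K_q)$, and use the time $t/\tau$. This yields (6) with $\nu=(y-\sigma)/K_q$ and $e_j=-\tau\alpha_j(K_q/K_j)x_q$. The signal $e_0$ contains the additional term $(W[\Delta]+\delta_0-H[\sigma])/K_{-1}$.

Choose $\tau$ so small that

$$\tau|a|\le1,\qquad C\tau|\alpha_j|K_q/K_j\le\eta/4\ \text{ for all }j,\qquad C\|H\|_1K_q\le\eta K_{-1}/8.$$

Then (7) always holds for $e_1,\dots,e_q$. Once $|\delta_0|\le\eta K_{-1}/4$, inequality (8) gives

$$|e_0|\le\tfrac34\eta\rho_{-1}(V)+|H[\sigma]|/K_{-1}. \tag{10}$$

We consider only such times from now on.

*Decrease of $V$.* In the noisy case put $T'=0$ and $V_*=2\rho_q^{-1}(N/(\eta K_q))$. In the delayed case put $T'=T/\tau$ and $V_*=2^{q+1}C_1T'/\eta$, with $C_1$ defined next. Let $N$ or $T$ be so small that $V_*\le1$.

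Suppose that a number $U\ge V_*$, $U>0$, satisfies

$$V\le U\quad\text{and}\quad|H[\sigma]|\le\eta K_{-1}U/8\qquad\text{on }[t-2T',t]. \tag{11}$$

On $[t-T',t]$ we then have $|\rho_q(\xi)|\le(C+1)\rho_q(U)$, hence $|\xi|\le(C+1)U$. By (6),

$$|\dot x_q|\le C_1\rho_{q-1}(U), \tag{12}$$

where $C_1$ depends only on $q$.

It follows that $|\nu(t)|\le\eta\rho_q(U/2)$. In the noisy case this is the definition of $V_*$. In the delayed case it follows from $|\nu(t)|\le T'C_1\rho_{q-1}(U)$ and (5). Together with (10), Lemma 1 shows that $\dot V\le-c$ at almost every time at which (11) holds and $V\ge U/2$.

*Ultimate bound.* Choose $U$ larger than $V_*$ and than the maximum of $V$ over a sufficiently long initial interval. Since $|\sigma|\le CK_qV$, condition (11) holds as long as $V\le U$. So $V$ never reaches $U$, and $\bar V=\limsup V$ is finite.

For every $U>\max\{V_*,\bar V\}$, condition (11) holds at all large times, so eventually $V\le U/2$. Therefore $\bar V\le V_*/2$.

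Under ideal measurement $V_*=0$. Then $V\to0$ and $H[\sigma]\to0$. By (10), eventually $\dot V\le-c$ whenever $V>0$, which proves exactness.

In the delayed case, $M(T)\le CK_qV_*^{q+1}$. In the noisy case, $u+w=\mathrm d\sigma/\mathrm dt-a\sigma$, and (12) with $U=V_*$ gives $E(N)\le(C_1+C)K_qV_*^q/\tau$. Inserting $K_q$ and $V_*$ cancels $\tau$ and yields both bounds. $\square$

## 4 Lower Bounds for All Exact Controllers

Let $\mathcal R$ be the set of states that $\dot{\boldsymbol\varphi}=\mathbf S\boldsymbol\varphi+\mathbf d\Delta$ reaches from zero in finite time with admissible inputs. It is convex and symmetric, and zero is an interior point. Its support function is

$$\sup_{\boldsymbol\zeta\in\mathcal R}\mathbf c^\top\boldsymbol\zeta=D\int_0^\infty|\mathbf c^\top e^{\mathbf St}\mathbf d|\,\mathrm dt. \tag{13}$$

Define $\pi_j(\boldsymbol\zeta)=\mathbf e_1^\top\mathbf A^{j+1}(0,\boldsymbol\zeta)$. This equals $\boldsymbol\gamma^\top\mathbf S^j\boldsymbol\zeta$ plus a fixed linear combination of the $\boldsymbol\gamma^\top\mathbf S^i\boldsymbol\zeta$ with $i<j$. Hence $\pi_0,\dots,\pi_{p-1}$ are linearly independent.

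**Lemma 2.** *(a) $X_+\subset\mathcal R$.*

*(b) If $p_+\le m<p$, there are $\boldsymbol\zeta_0,\dots,\boldsymbol\zeta_m\in\mathcal R$ and $t_0>0$ such that, for all $\boldsymbol\theta\in\mathbb R^{m+1}$ and $0<t\le t_0$,*

$$\max_{0\le j\le m}\Big|\pi_j\Big(\sum_i\theta_i\boldsymbol\zeta_i\Big)\Big|\,t^{j+1}\ge\tfrac12D\ell_m\|\boldsymbol\theta\|_\infty t^{m+1}. \tag{14}$$

**Proof.** (a) If (13) is finite, then $\mathbf c^\top e^{\mathbf St}\mathbf d$ and all its derivatives decay. By controllability $\mathbf c^\top e^{\mathbf St}\to0$, so $\mathbf c$ annihilates $X_+$. The closure of $\mathcal R$ is thus invariant under translation by $X_+$. Consequently $X_+$ lies in its interior, which by convexity is the interior of $\mathcal R$.

(b) The image of $\mathcal R$ under $\boldsymbol\zeta\mapsto(\boldsymbol\gamma^\top\mathbf S^j\boldsymbol\zeta)_{j=0}^m$ is convex and has zero as an interior point. Let $\Lambda$ be the supremum of those $\lambda$ for which $(0,\dots,0,\lambda)$ lies in this image.

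If $\Lambda$ is finite, a supporting hyperplane at $(0,\dots,0,\Lambda)$ gives a monic $\chi$ of degree $m$ with $\boldsymbol\gamma^\top\chi(\mathbf S)\boldsymbol\zeta\le\Lambda$ on $\mathcal R$. By (13), $\Lambda\ge D\ell_m$. So in either case some $\boldsymbol\zeta_m\in\mathcal R$ has $\pi_j(\boldsymbol\zeta_m)=0$ for $j<m$ and $\pi_m(\boldsymbol\zeta_m)\ge D\ell_m/2$.

For small $\kappa>0$ and each $i<m$, choose $\boldsymbol\zeta_i\in\mathcal R$ with $\pi_i(\boldsymbol\zeta_i)=\kappa$ and $\pi_j(\boldsymbol\zeta_i)=0$ for the other $j\le m$. Then (14) holds with $t_0=\min\{1,2\kappa/(D\ell_m)\}$. $\square$

Call a point $(t,\sigma,\boldsymbol\varphi,\mathbf v)$ *locked* if every ideal solution starting there has $\sigma\equiv0$. All later points of such a solution are locked as well. Part (a) of the next lemma parallels the locking sequences of Blum and Blum (1975).

**Lemma 3.** *Consider an exact controller of order $m$.*

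*(a) From every point, some ideal solution reaches a locked point after at least one time unit.*

*(b) Let $\boldsymbol\zeta_0,\dots,\boldsymbol\zeta_m\in\mathcal R$. From every locked point, there are two ideal solutions and a time at which their states $\mathbf v$ agree, while their states $\boldsymbol\varphi$ differ by $2\sum_i\theta_i\boldsymbol\zeta_i$ for some $\boldsymbol\theta$ with $\|\boldsymbol\theta\|_1=1$.*

**Proof.** (a) Otherwise, every ideal solution segment from that point can be continued for one time unit, and then further until $\sigma\neq0$. Repeating this gives an ideal solution with $\sigma\ne0$ at arbitrarily late times, contradicting exactness.

(b) Start at the locked point at time $t_*$. Choose admissible inputs $\Delta_i$ that steer zero to $\boldsymbol\zeta_i$ over a common interval $[t_*,t_1]$, padding with initial zeros if necessary. For $\|\boldsymbol\theta\|_1=1$, the input $\Delta_{\boldsymbol\theta}=\sum_i\theta_i\Delta_i$ is admissible.

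A partition of unity gives locally Lipschitz functions $F^k$ whose value at each point lies in the convex hull of the values of $F$ within distance $1/k$. We use two standard facts (Filippov, 1988, §7):

- If all solutions from a point exist on a compact interval, they are uniformly bounded there.
- Uniform limits of approximate solutions, with errors tending to zero, are solutions.

Apply them to the closed-loop inclusion with $\Delta\in[-D,D]$. Let $R$ bound its solutions from the locked point on $[t_*,t_1]$. For large $k$, all solutions with controller $F^k$ and input $\Delta_{\boldsymbol\theta}$ stay in the ball of radius $R+1$. Otherwise, the Arzelà–Ascoli theorem would give an ideal solution reaching the boundary of that ball.

For such $k$, the map $\boldsymbol\theta\mapsto\mathbf v(t_1)$ is continuous from an $m$-sphere to $\mathbb R^m$. By the Borsuk–Ulam theorem, it takes equal values at some pair $\pm\boldsymbol\theta_k$. Along a subsequence, $\boldsymbol\theta_k\to\boldsymbol\theta$ and both solutions converge uniformly to ideal solutions with equal $\mathbf v(t_1)$.

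Both limits have $\sigma\equiv0$, so the coupling term vanishes. Their states $\boldsymbol\varphi(t_1)$ are therefore $e^{\mathbf S(t_1-t_*)}\boldsymbol\varphi(t_*)\pm\sum_i\theta_i\boldsymbol\zeta_i$. $\square$

**Theorem 2.** *Consider any exact controller (2) of order $m$.*

*(a) If $m<p_+$, then $M(T)=E(N)=\infty$ for all $T,N>0$.*

*(b) If $m\ge p_+$, then for $0<T\le T_0$ and $0<N\le N_0$,*

$$M(T)\ge c_mL_mT^{q+1},\qquad E(N)\ge c_mL_m^{\frac1{q+1}}N^{\frac q{q+1}}.$$

*Here $c_m>0$ depends only on $m$. The thresholds $T_0,N_0>0$ depend on $m$ and on system (1), but not on the controller.*

**Proof.** *Blind runs.* Take two locked points at a time $t_1$, with equal $\mathbf v$ and with states $\boldsymbol\varphi$ differing by $\boldsymbol\zeta$. They may coincide. Continue the second one ideally with a constant input $\Delta^-$. Its output stays zero, so its signals $(u,\mathbf v)$ solve (2) for $y\equiv0$.

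Apply the same signals at the first point, with $y\equiv0$ and a constant input $\Delta^+$. Subtracting the two copies of (1) shows that this *blind run* has the output

$$\sigma(t_1+t)=\mathbf e_1^\top e^{\mathbf At}(0,\boldsymbol\zeta)+(\Delta^+-\Delta^-)\int_0^t\mathbf e_1^\top e^{\mathbf As}(0,\mathbf d)\,\mathrm ds. \tag{15}$$

Call $(t_b,B)$ *achievable* if, from every locked point, an ideal solution leads to a blind run in which $|\sigma|$ reaches $B$ within time $t_b$. We claim that then

$$M(t_b)\ge B,\qquad E(N)\ge N(1/t_b-|a|)\quad\text{for }0<N\le B. \tag{16}$$

A blind run of length $t_b$ is a solution with the delay $t_d(t)=t-t_1\le t_b$. Until $|\sigma|$ first reaches $N$, it is also a solution with noise bounded by $N$. During that time $|\dot\sigma|\ge N/t_b$ on a set of positive measure.

After each blind run, return to ideal measurement and reach another locked point by Lemma 3(a). Infinitely many repetitions give a single solution on $[0,\infty)$, which proves (16).

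*Part (a).* Choose linearly independent $\mathbf g_0,\dots,\mathbf g_m\in X_+$. By Lemma 2(a), Lemma 3(b) applies to $\boldsymbol\zeta_i=R\mathbf g_i$ for every $R>0$. It yields a difference $\boldsymbol\zeta$ whose norm is at least a fixed multiple of $R$.

Take $\Delta^\pm=0$. By observability of $(\mathbf A,\mathbf e_1^\top)$, the maximum modulus of (15) on $[0,t_b]$ is at least $c(t_b)R$ with $c(t_b)>0$. So every pair $(t_b,B)$ is achievable, and (16) proves (a).

*Part (b).* First take $\boldsymbol\zeta=\mathbf 0$ and $\Delta^\pm=\pm D$. Then (15) equals $2D\mu t^{n+1}/(n+1)!+O(t^{n+2})$. Hence the pair $(t_b,\,D|\mu|t_b^{n+1}/(n+1)!)$ is achievable for small $t_b$.

If $m<p$, also apply Lemma 3(b) to the vectors of Lemma 2(b), with $\Delta^\pm=0$. Now

$$\sigma(t_1+t)=\sum_{j=0}^m\pi_j(\boldsymbol\zeta)\frac{t^{j+1}}{(j+1)!}+O(t^{m+2}),$$

uniformly in $\boldsymbol\theta$. By equivalence of norms on polynomials and scaling, the maximum modulus of the sum on $[0,t_b]$ is at least $c'\max_j|\pi_j(\boldsymbol\zeta)|t_b^{j+1}$, where $c'$ depends only on $m$. Since $\|\boldsymbol\theta\|_\infty\ge1/(m+1)$, inequality (14) shows that $(t_b,\,c''D\ell_mt_b^{m+1})$ is achievable for small $t_b$. Again $c''$ depends only on $m$.

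Use the first construction for $m>n$, the second for $m<n$, and the better of the two for $m=n$. Recall that $\ell_m=0$ if $m=p$. In each case $(t_b,\,cL_mt_b^{q+1})$ is achievable for all $t_b$ below a threshold independent of the controller. Finally, apply (16) with $t_b=T$, and with $t_b$ determined by $cL_mt_b^{q+1}=N$. $\square$

**Remark 2.** Theorems 1 and 2 show that the minimal order of a robust exact controller is $p_+$. Decaying modes need not be copied. Each further state raises the order of accuracy by one until $m=n$. If $n=p$, as for the RESMC, an accuracy of order $T^{p+1}$ requires $p$ states even when $\mathbf S$ is Hurwitz.

## 5 Sampled-Data Control

The lower bound on $M(T)$ uses isolated freezes of the measurement. We now turn to periodic sampling, for $a=0$ and $\mathbf f=\mathbf 0$. Let $u=u_k$ on $[kT,(k+1)T)$, and

$$(u_k,\mathbf v_{k+1})=F_k(y_k,\mathbf v_k),\qquad y_k=\sigma_k+\nu_k,\qquad \sigma_k=\sigma(kT), \tag{17}$$

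with $\mathbf v_k\in\mathbb R^m$ and continuous $F_k$. Some such regularity is needed, because a discontinuous law can store several real numbers in one. The initial state is arbitrary but fixed.

We use Theorem B of Dybowski and Górka (2024): *every continuous map from an $(m+1)$-dimensional cube to $\mathbb R^m$ is constant on some connected set that meets two opposite faces.*

**Theorem 3.** *Let $a=0$ and $\mathbf f=\mathbf 0$.*

*(a) Assume that no two eigenvalues of $\mathbf A$ differ by a nonzero integer multiple of $2\pi\mathrm i/T$, and that there is no noise. For every controller (17) of order $m<p_+$, some admissible $\Delta$ makes $\sigma_k$ unbounded. A linear controller of order $p_+$ keeps $\sigma_k$ bounded for every admissible $\Delta$.*

*(b) Let $p_+\le m<n$ and $\Gamma\ge0$. Suppose that a controller (17) of order $m$ guarantees*

$$\limsup_{k\to\infty}|\sigma_k|\le M+\Gamma N \tag{18}$$

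*for all $N\ge0$, all $|\nu_k|\le N$ and all admissible $\Delta$. If $T\le T_0$, then $M\ge cL_mT^{m+1}$. Here $c>0$ depends only on $m$ and $\Gamma$, and $T_0>0$ depends also on system (1). For small $T$, a linear controller of order $m$ satisfies (18) with $M=(1+O(T))L_mT^{m+1}$ and $\Gamma=2^{m+1}$.*

**Proof.** *Locking.* In (a), suppose that $\sigma_k$ is bounded for every admissible $\Delta$. Then there are a number $B$ and a finite initial input segment after which every continuation satisfies $|\sigma_k|\le B$. Otherwise, concatenating segments that exceed $1,2,3,\dots$ would give an unbounded run.

In (b), fix $N>M$. The same argument, applied to $\Delta$ and the noise together, gives such a segment for $B=(\Gamma+2)N$.

*Runs with a common controller state.* Let $\boldsymbol\zeta_0,\dots,\boldsymbol\zeta_m\in\mathcal R$. Continue the segment without noise, using inputs that depend linearly on $\boldsymbol\theta\in[-1,1]^{m+1}$, so that at some step $k_1$

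$$\boldsymbol\varphi(k_1T)=\bar{\boldsymbol\varphi}+\frac1{m+1}\sum_i\theta_i\boldsymbol\zeta_i.$$

The map $\boldsymbol\theta\mapsto\mathbf v_{k_1+1}$ is continuous. By the cited theorem, for every integer $J$ there are $J$ runs that share $\mathbf v_{k_1+1}$ and whose parameters are pairwise at least $1/J$ apart in the maximum norm.

*Merging.* Suppose that some runs share $\mathbf v_{k+1}$, and that $y_{k+1}$ can be shifted by any amount up to $\kappa$ without changing $\mathbf v_{k+1}$. The unshifted values lie in $[-B,B]$. With $J_0=\lceil2B/\kappa\rceil$, a fraction of at least $1/J_0$ of the runs can therefore be given the same $y_{k+1}$. These runs share $u_{k+1}$ and $\mathbf v_{k+2}$, so the step can be repeated.

*Lower bound in (a).* Shift $\sigma_{k+1}$ by changing $\Delta$ on $[kT,(k+1)T]$ from zero to an admissible input. This works with

$$\kappa=D\int_0^T|\mathbf e_1^\top e^{\mathbf At}(0,\mathbf d)|\,\mathrm dt>0.$$

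Take $\boldsymbol\zeta_i=R\mathbf g_i\in X_+$ as in Theorem 2, and $J=2J_0^{p+1}$, which does not depend on $R$. After $p+1$ merging steps, two runs remain with equal $\sigma_k$ and $u_k$ for $k=k_1+1,\dots,k_1+p+1$.

The eigenvalue assumption makes $(e^{\mathbf AT},\mathbf e_1^\top)$ observable. So the difference of the plant states at step $k_1+1$ is bounded independently of $R$. But the difference of the states $\boldsymbol\varphi$ grows linearly in $R$, a contradiction.

*Lower bound in (b).* Shift by noise, so that $\kappa=N$ and $J_0=\lceil2\Gamma+4\rceil$. Take the vectors of Lemma 2(b), $J=2J_0^{m+2}$, and $\Delta=0$ after $k_1T$. After $m+2$ merging steps, two runs remain with equal controls on $[(k_1+1)T,(k_1+m+2)T]$.

Let $\boldsymbol\zeta$ be the difference of their states $\boldsymbol\varphi(k_1T)$. On that interval, their outputs at time $k_1T+t$ differ by

$$\text{const}+\sum_{j=0}^m\pi_j(\boldsymbol\zeta)\frac{t^{j+1}}{(j+1)!}+O(T^{m+2}).$$

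This is at most $2B$ in modulus at $t=T,\dots,(m+2)T$. Polynomial interpolation at these nodes and (14) give

$$\frac{L_mT^{m+1}}{2(m+1)J}\le C'\big(B+O(T^{m+2})\big),$$

with $C'$ depending only on $m$. For small $T$ this implies $N\ge cL_mT^{m+1}$. Let $N\downarrow M$.

*Linear controllers.* Take $\chi=\chi_+$ in (a) and a minimizer of (3) in (b). Denote its roots by $s_i$, its degree by $m$, and the forward shift by $z$. Put

$$\chi_T(z)=\prod_i(z-e^{s_iT}),\qquad Q(z)=z^{m+1}-(z-1)\chi_T(z).$$

The controller $T\chi_T(z)u=-Q(z)y$ has order $m$. With $w_k$ the mean of $w$ over $[kT,(k+1)T]$, it yields

$$z^{m+1}\sigma_k=T\chi_T(z)w_k-Q(z)\nu_k.$$

The right-hand side is bounded, because $\chi_T(e^{\mathbf ST})$ annihilates $X_+$. This completes (a).

For (b), apply to each factor of $\chi_T$ the identity

$$g(t+T)-e^{s_iT}g(t)=\int_0^Te^{s_i(T-\vartheta)}(\partial-s_i)g(t+\vartheta)\,\mathrm d\vartheta.$$

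Since $\limsup|\chi(\partial)w|\le L_m$, this gives the stated $M$. The moduli of the coefficients of $Q$ sum to $2^{m+1}-1+O(T)$, which gives the stated $\Gamma$. $\square$

## 6 Examples

**Integrator chain.** In the nominal case of Andritsch et al. (2026), we have $p_+=n=p$, and all eigenvalues of $\mathbf A$ vanish. Their implicit RESMC has $p$ states and a continuous update law, so Theorem 3(a) shows that its order is minimal for every $T$. For their simulation with $p=6$, no continuous sampled-data law with five states keeps the output bounded for all admissible inputs.

**Rotating inertias.** Their second example has $D=2$ and

$$G(s)=\frac{1}{3(s^2+3.5s+1)},$$

so $p_+=0$ and $n=2$. Since $h\ge0$, we have $\ell_0=1/3$.

To compute $\ell_1$, let $t_*\approx2.54$ split the area under $h$ in half. For every $\beta$,

$$\int_0^\infty|\dot h+\beta h|\,\mathrm dt\ge\int_0^\infty(\dot h+\beta h)\operatorname{sign}(t_*-t)\,\mathrm dt=2h(t_*).$$

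Because $\dot h/h$ is decreasing, equality holds for $\beta=-\dot h(t_*)/h(t_*)\approx0.31$. For zero reference, Theorems 1 and 2 give the following table.

| $m$ | Internal model $\chi$ | $L_m$ | Best order of $M(T)$ | Best order of $E(N)$ |
|---|---|---|---|---|
| 0 | $1$ | $2/3$ | $T$ | $1$ |
| 1 | $\approx s+0.31$ | $\approx0.21$ | $T^2$ | $N^{1/2}$ |
| 2 | $s^2+3.5s+1$ | $2/3$ | $T^3$ | $N^{2/3}$ |

The super-twisting model $\chi=s$ has the larger effective bound $2D\max h\approx0.32$.

**A model with an unstable zero.** For $G(s)=(s-1)/s^2$, the RESMC design does not apply because $n=1<p$. Here $p_+=2$. Controller (9) with two states is exact and reaches the optimal order $T^2$, whereas every exact controller with one state has $M(T)=\infty$.

## 7 Conclusion

For the first-order plant (1), an exact Filippov controller can tolerate delay or noise only if it has one state for each non-decaying mode of the disturbance model. Further states raise the order of accuracy one at a time, up to the relative degree of the model. A reduced-order RESMC attains these limits for small delay and noise, up to factors depending only on its order. We have not determined the sharp factors. The sampled-data results are restricted to continuous laws and an uncoupled integrator plant, and the quantitative one assumes a fixed noise gain.
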